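# Fairness-Aware Group Recommendation at Every Cutoff

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the group recommendation model of Xiao et al., a member compares a list of $K$ items with her own $K$ favourites, using Binary or Borda relevance. The list is fair when the members' normalized utilities are close. This paper asks whether one ranking of length $N$ can be fair at all cutoffs $K\le N$. For $n$ members and at least $nN$ items, we compute in polynomial time a ranking that gives every member utility $1/n\pm O(n\log N/K)$ under Binary relevance and $1/n\pm O(n\log\log N/K)$ under Borda relevance. For every fixed $n\ge3$, the factors $\log N$ and $\log\log N$ are optimal in the worst case: for some groups, any ranking that is asymptotically better balanced gives all members vanishing utility at a cutoff polynomial in $N$. For two members, both factors can be replaced by constants. Under Binary relevance we also round arbitrary fractional rankings, so that welfare can be traded against Least Misery or Variance fairness over all cutoffs together.

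## 1 INTRODUCTION

A group that receives a recommendation seldom knows how much of it will be used. Friends stop a playlist when the evening ends, and a family scrolls through films until one appeals. The system publishes one ranking, and the group chooses the cutoff.

Xiao et al. [16] model fairness as balance between the members' utilities for a list of prescribed length $K$. In their Binary and Borda semantics, $K$ plays two roles. It is the length of the list, and it is also the depth to which each member finds items relevant. As the cutoff grows, items that were already recommended become relevant to further members. A balanced prefix can therefore lose its balance through items chosen long before.

In this paper we ask what it costs to serve all cutoffs with one ranking. We measure imbalance by the *gap*, which is $K$ times the difference between the largest and smallest utility. If a new list may be chosen for each $K$, a group of $n$ members can always have gap $O(n)$ and utilities at least $1/n-O(n/K)$.

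For one ranking of length $N$, a fixed group size and at least $nN$ items, we determine the order of the smallest gap that can be guaranteed without letting welfare vanish. It is bounded for two members. For three or more members it is $\Theta(\log N)$ under Binary relevance and $\Theta(\log\log N)$ under Borda relevance.

The transition is abrupt. With three members and Binary relevance, a gap of $C\log N$ always lets each member receive $K/3-O(\log N)$ of her top $K$ items. For a small constant $c$ and large $N$, a gap of $c\log N$ can leave each member with only $O(\log N)$ of them, at a cutoff of order $N^{1/4}$.

Section 2 reviews related work. Section 3 gives the model, proves the lower bounds and formulates the optimization problem. Section 4 presents the algorithms, Section 5 compares the guarantees, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Group Recommendation

Xiao et al. [16] introduce the utilities and fairness measures used here, and give greedy and rounding heuristics for a fixed $K$. Sacharidis [11] concentrates on the minimum utility. The closest work in motivation is by Kaya, Bridge and Tintarev [7], who ask that every prefix be balanced and optimize their own objective greedily. The aim of prefix fairness is theirs. We study how closely it can be met when relevance depends on the cutoff.

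Proportional rankings [13] and committee-monotone voting rules [1] guarantee enough representation to groups of voters at every length. They do not equalize utilities. Fair rank aggregation [4] concerns the representation of protected classes of items.

### 2.2 Discrepancy of Permutations

If relevances lie in $[0,1]$ and do not depend on $K$, the Steinitz lemma [6] orders any list so that every prefix gives each member her pro-rata share of the list's relevance, up to an error of $n$. Relevance that depends on $K$ leads instead to the discrepancy of permutations.

In that problem, $v$ elements are coloured red and blue so that every prefix of $\ell$ given orders is nearly evenly split. Two orders admit constant error [14]. Bohus [3] achieves $O(\ell\log v)$, and Spencer, Srinivasan and Tetali [15] achieve $O(\sqrt\ell\log v)$; see [2] for an exposition. Newman and Nikolov [10] disproved a conjecture of Beck by showing that three orders can force error $\Omega(\log v)$. Franks [5] simplified their proof.

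Our algorithms adapt the arguments of [3] and [14]. The lower bound of [10] does not apply directly, because a ranking has three freedoms that a colouring lacks:

- It need not select a prescribed fraction of any prefix.
- It must balance only prefixes of equal length against each other.
- It may select an item later to repair an imbalance.

We show that three orders force a logarithmic error despite these freedoms. One ingredient, a walk down a tree guided by the colours, is familiar from Hoffman's example (see [9]) and from [5]. The new step turns this walk into a device that repeatedly doubles a lower bound on the density of selected items.

## 3 FAIRNESS-AWARE GROUP RANKING MODELING

### 3.1 Individual Utility Modeling

There are $n\ge2$ members and $m$ items. A *profile* gives each member $u$ a strict order of the items. Let $r_u(j)$ be the rank of item $j$, with rank 1 the best, and let $I(u,K)$ be her top $K$ items. A *ranking* is a sequence of $N$ distinct items, and $X_K$ is the set of its first $K$ entries. Logarithms are to base 2, and $4\le N\le m$.

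We use the Proportionality utility of [16]. It divides the relevance of the list by that of the member's own top $K$. The Borda relevance of an item is the number of her top $K$ items that it beats.

**Definition 3.1. Individual Utility:** Member $u$ has $h_u(K)=|X_K\cap I(u,K)|$ *hits* at cutoff $K$. Her utility is:

1. Binary: $U_u(K)=h_u(K)/K$.
2. Borda, for $K\ge2$: $U_u(K)=s_u(K)/\binom K2$, where
$$s_u(K)=\sum_{j\in X_K}\max\{K-r_u(j),0\}=\sum_{k=1}^{K-1}|X_K\cap I(u,k)|.\tag{1}$$

In either semantic, one item contributes at most $2/K$ to a utility.

### 3.2 Social Welfare and Fairness Modeling

**Definition 3.2. Social Welfare:** $SW(K)=\frac1n\sum_u U_u(K)$.

**Definition 3.3. Gap:** $\mathrm{Gap}(K)=K\,(\max_uU_u(K)-\min_uU_u(K))$.

The gap controls three of the four fairness measures of [16]. Fix $n$, suppose that welfare is bounded away from zero, and put $\Delta=\mathrm{Gap}(K)/K$. The Min-Max Ratio is then $1-\Theta(\Delta)$. The variance of the utilities lies between $\Delta^2/(2n)$ and $\Delta^2/4$, so Variance fairness and Jain's fairness are both $1-\Theta(\Delta^2)$. The fourth measure, Least Misery, is $\min_uU_u(K)$, which we bound directly.

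Items that nobody likes give gap zero, so a welfare requirement is essential.

**Problem 1.** *Find a ranking whose gap is small at every cutoff $K\le N$ and whose welfare stays bounded away from zero at large cutoffs.*

We first show that the gap must grow with $N$.

**Theorem 3.4.** *Let $n\ge3$, let $D\ge1$ be an integer, and let $Q$ be a power of two. Suppose that $N\ge2^{15+48D}Q^3$ and $m\ge3N$. There is a profile on which every ranking with Binary gap at most $D$ at all cutoffs gives every member fewer than $4D$ hits at cutoff $Q$.*

For large $N$ we may take $D=\lfloor(\log N)/200\rfloor$ and $N^{1/4}/2<Q\le N^{1/4}$.

**Theorem 3.5.** *Let $n\ge3$, let $N$ be sufficiently large, and let $m\ge3N$. There is a profile on which every ranking with Borda gap at most $\lfloor(\log\log N)/200\rfloor$ at all cutoffs gives every member utility at most $(\log N)^{-1/13}$ at cutoff $\lfloor\sqrt N\rfloor$.*

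Both theorems rest on the following lemma. It says that, on suitable lists, a few early hits force three quarters of a later block to be selected. For a list $\pi$, write $\pi[K]$ for the set of its first $K$ entries.

**Lemma 3.6.** *Let $D\ge1$ be an integer, $Q$ a power of two, and $b=2^{8+32D}Q^2$. There are lists $\pi_1,\pi_2,\pi_3$, each of $T$ distinct items with $b\le T\le2^{11+48D}Q^3$, such that:*

*(a) Each $\pi_u$ contains a set $P_u$ of $b$ items that occur in no other list. All remaining listed items occur in all three lists.*

*(b) Let $Y_Q\subseteq Y_{Q+1}\subseteq\dots\subseteq Y_T$ be sets of arbitrary sizes. Suppose that for every $K\in[Q,T]$ the three numbers $|Y_K\cap\pi_u[K]|$ differ by at most $D$, and that $|Y_Q\cap\pi_1[Q]|\ge3D$. Then $|Y_T\cap P_1|\ge3b/4$.*

*Proof.* Write $c_K(S)=|Y_K\cap S|$, which is nondecreasing in $K$. A *block* is a sequence of items, always listed in the same internal order. Put
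$$d=16D,\qquad \Pi=2^{d+1}Q,\qquad E=D+2\Pi.$$
Since $E\le5\cdot2^dQ$ and $b=256\cdot4^dQ^2$, we have
$$3E\,2^d+\Pi\le17\cdot4^dQ\le\frac{b}{8Q}.\tag{2}$$
We first build three *base lists* from an opening and a sequence of rounds. We then insert packets of further items between the rounds.

**The opening.** Let $k=b/Q$. Take disjoint blocks $S_1,\dots,S_k$ of size $Q$ and $A_1,A_2,A_3$ of size $b$. The lists begin
$$\pi_1:\ S_k\,S_1\cdots S_{k-1}\,A_1,\qquad \pi_2:\ S_1\cdots S_k\,A_2,\qquad \pi_3:\ A_3\,S_1\cdots S_k.$$
At this point list $u$ has one *private* block $A_u$, and everything else is common to all three lists.

**A round.** Given private blocks $A_1,A_2,A_3$, take new blocks $B_1,B_2,B_3,Z,C_2,C_3$ of size $b$ and append six steps:

| Step | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| List 1 | $A_2$ | $A_3$ | $B_1$ | $B_2$ | $B_3$ | $Z$ |
| List 2 | $A_1$ | $A_3$ | $B_2$ | $B_3$ | $Z$ | $C_2$ |
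| List 3 | $A_1$ | $B_3$ | $A_2$ | $B_2$ | $Z$ | $C_3$ |

The private blocks are now $B_1,C_2,C_3$, and everything else is common. These three blocks serve as $A_1,A_2,A_3$ in the next round.

**The stages.** There is one stage for each $q=Q,Q/2,\dots,1$, in this order. A stage has $2^d$ rounds, identified from left to right with the leaves of a complete binary tree of depth $d$. Each internal node $v$ has a *packet* $G_v$ of $q$ new items, inserted as follows:

- in list 1, just before the rounds of the subtree of $v$;
- in list 2, between the rounds of its left and right subtrees;
- in list 3, just after the rounds of its subtree.

There are fewer than $\Pi$ packet items in total. Property (a) holds with the last private blocks as $P_1,P_2,P_3$, and
$$T\le2b+6b\,2^d(\log Q+1)+\Pi\le8Q\,2^db=2^{11+48D}Q^3.$$

It remains to prove (b). Suppose that the opening or a round ends at position $t$ of the base lists. The *load* there is the minimum of $c_t$ over the three private blocks.

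**The load after the opening.** At cutoff $iQ$, with $1\le i<k$, lists 1 and 2 differ only in $S_k$ versus $S_i$. Hence $c_{iQ}(S_i)\ge3D-D=2D$, and so $c_b(S_1\cup\dots\cup S_k)\ge2Dk$. Cutoff $b$ gives $c_b(A_3)\ge2Dk-D$. Cutoff $2b$ then shows that the load is at least $2Dk-2D\ge k=b/Q$.

**The effect of one round.** Inserting packets replaces at most $\Pi$ of the first $K$ entries of a base list. The values of $c_K$ on the three base prefixes of length $K$ therefore differ by at most $E$.

Consider a round that starts after base position $t$ with load $\rho$, and put $z=c_{t+5b}(Z)$. Comparing the base prefixes after steps 2, 3 and 5 gives
$$c_{t+2b}(B_3)\ge\rho-E,\qquad c_{t+3b}(B_1)\ge\rho-2E,\qquad c_{t+5b}(B_1)\ge z-E.$$
Comparing them after step 6 shows that the new load satisfies
$$\rho'\ge\max\{\rho-3E,\ z-2E\}.\tag{3}$$

**The effect of one stage.** We claim that if stage $q$ starts with load at least $3b/(8q)$, it ends with load at least $3b/(4q)$. By (2) and (3), every round of the stage starts with load at least $b/(4q)$.

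For an internal node $v$, let $t_v$ be the base position at which its left subtree ends. Walk down from the root, turning left at $v$ if $c_{t_v}(G_v)=0$ and right otherwise. Suppose that the walk makes $L$ left turns and $R$ right turns, so $L+R=d$. Call the packets at these nodes *left* and *right* packets. Let the round that the walk reaches occupy base positions $t+1,\dots,t+6b$.

A left turn has $t_v\ge t+6b$, and a right turn has $t_v\le t$. Thus, for all $K\in[t,t+6b]$, the set $Y_K$ misses every left packet and meets every right packet.

Let $o_u\le\Pi$ be the number of packet items preceding this round in list $u$. Before this round, list 2 has the packets of list 3 together with the right packets. List 1 has the left packets as well. Hence $o_2=o_3+qR$ and $o_1=o_2+qL$.

*There are few left turns.* Suppose that $L>8D$. Base lists 1 and 2 contain the same items after step 1, and both continue with $A_3$. For $0\le i\le b-qL$, consider the cutoff $K=t+b+o_1+i\le t+3b$. Then $\pi_1[K]\setminus\pi_2[K]$ is the union of the left packets, and $\pi_2[K]\setminus\pi_1[K]$ is the window of entries $i+1,\dots,i+qL$ of $A_3$.

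Each such window therefore has at most $D$ items of $Y_K$, and hence of $Y_t$. Since $qL\le b$, at most $2b/(qL)$ windows cover $A_3$. Thus
$$c_t(A_3)\le\frac{2Db}{qL}<\frac b{4q},$$
contrary to the bound on the load. So $L\le8D$ and $R\ge8D$.

*Many right turns raise the load.* Base lists 2 and 3 contain the same items after step 4, and both continue with $Z$. For $0\le i\le b-o_2$, consider $K=t+4b+o_2+i\le t+5b$. Now $\pi_2[K]\setminus\pi_3[K]$ is the union of the right packets, and $\pi_3[K]\setminus\pi_2[K]$ is the window of entries $i+1,\dots,i+qR$ of $Z$.

This window has at least $R-D\ge7R/8$ items of $Y_K$. Taking $i=0,qR,2qR,\dots$ gives at least $(b-\Pi)/(qR)$ disjoint windows, so $z\ge7b/(8q)-\Pi$. By (2) and (3), the stage ends with load at least
$$\frac{7b}{8q}-\Pi-3E\,2^d\ge\frac{3b}{4q}.$$

This proves the claim. Its conclusion for $q$ is its hypothesis for $q/2$, and the opening supplies the hypothesis for $q=Q$. After stage $q=1$ the load is at least $3b/4$. □

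In the next two proofs we specify at most $N$ initial entries for each of three members. Their orders are completed arbitrarily, and any further members copy member 3.

*Proof of Theorem 3.4.* Take the lists of Lemma 3.6, and put $p=\lceil8T/b\rceil$. Let $H_1,\dots,H_p$ be new blocks of size $b$, and let $H'$ be a new block of size $pb$. The members' orders begin
$$\pi_1\,P_2\,H_1\cdots H_{p-1},\qquad\pi_2\,H_1\cdots H_p,\qquad\pi_3\,H'.$$
Their common length is $T+pb\le10T\le N$.

Suppose that the gap never exceeds $D$ and that some member has at least $4D$ hits at cutoff $Q$. Then member 1 has at least $3D$. The lemma, with $Y_K=X_K$, gives $|X_T\cap P_1|\ge3b/4$.

At cutoff $T+ib$, with $1\le i\le p$, members 1 and 2 differ only in $P_1$ versus $H_i$. So at least $3b/4-D\ge0.7b$ items of $H_i$ have been selected by then. At cutoff $K=T+pb$, member 3 consequently has at least $0.7pb-D$ hits, of which at most $T$ lie outside $H'$. Therefore
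$$T+pb=|X_K|\ge1.4pb-D-T.$$
This is impossible, because $0.4pb\ge3.2T>2T+D$. □

*Proof of Theorem 3.5.* We separate the entries of the lists of Lemma 3.6 by rapidly growing common blocks, so that Borda scores imitate hits.

Let $D=\lfloor(\log\log N)/200\rfloor$, let $Q$ be the largest power of two not exceeding $(\log N)^{1/12}$, and let $K_*=\lfloor\sqrt N\rfloor$. Take the lists of the lemma. For large $N$ we have $K_*\ge2Q^2$ and
$$T^2\le2^{22}(\log N)^{0.98}\le\tfrac12\log N.$$
Set $K_{Q-1}=K_*+Q$, and $K_t=6TK_{t-1}$ for $Q\le t\le T+1$. Then $K_{T+1}\le2K_*(6T)^{T+1}\le K_*2^{T^2}\le N$.

The orders have three parts, in which $W$, $W_t$, $H$ and $H'$ are new blocks.

1. Member 1 starts with the first $Q$ entries of $\pi_1$, followed by a block $W$ of size $K_*$. Member $u\in\{2,3\}$ starts with $W$, followed by the first $Q$ entries of $\pi_u$.
2. Each member $u$ continues with $W_Q,\pi_u(Q+1),W_{Q+1},\dots,\pi_u(T),W_T$. Here $\pi_u(t)$ is entry $t$ of $\pi_u$, and the common block $W_t$ ends at position $K_t$.
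3. Member 2 continues with a block $H$ and member 3 with a block $H'$, both ending at position $K_{T+1}$. Member 1 continues with $P_2$ and then $H$, up to the same position.

Suppose that the gap never exceeds $D$, so that $|s_u(K)-s_{u'}(K)|\le DK/2$ for all $K$. Let $a=|X_{K_*}\cap W|$. If $a<4DK_*/Q$, then $U_2(K_*)<8D/Q$. Every utility at $K_*$ is then at most $9D/Q\le(\log N)^{-1/13}$, as required. We assume $a\ge4DK_*/Q$ and derive a contradiction.

At cutoff $K_*$, every selected item of $W$ outside its last $Q$ entries contributes $Q$ to $s_2-s_1$. The other items of $W$ contribute nonnegatively. Hence
$$Q(a-Q)-K_*\,|X_{K_*}\cap\pi_1[Q]|\le DK_*/2,$$
which gives $|X_{K_*}\cap\pi_1[Q]|\ge4D-\frac12-\frac D2\ge3D$.

For $Q\le t\le T$, put $Y_t=X_{K_t}$ and $\eta_u=|Y_t\cap\pi_u[t]|$. Consider the scores at cutoff $K_t$. The blocks $W_Q,\dots,W_t$ contribute equally to all three, and the contributions of $W$ differ by at most $QK_*$. Each item of $\pi_u[t]$ is worth between $K_t-K_{t-1}-1$ and $K_t$ to member $u$. No other item is relevant to her. Therefore
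$$K_t|\eta_u-\eta_{u'}|\le DK_t/2+3TK_{t-1}\le DK_t.$$
The lemma applies and gives $|X_{K_T}\cap P_1|\ge3b/4$.

Finally let $K=K_{T+1}$ and $\varphi=|X_K\cap H|$, and consider $s_1(K)-s_2(K)$. The block $P_1$ contributes at least $\frac34b(K-K_T)$, and $H$ contributes at least $-b\varphi$. The items of $\pi_2$ have rank at most $2K_T$ for both members, so together with $W$ they contribute at least $-3TK_T=-K/2$. All other items contribute zero. Thus
$$\varphi\ge\frac34(K-K_T)-\frac{(D+1)K}{2b}\ge0.74K.$$

Member 2 has $\varphi$ hits in $H$, so $s_2(K)\ge\binom\varphi2$. Member 3 has at most $K-\varphi$ hits, so $s_3(K)\le\binom K2-\binom\varphi2$. It follows that
$$U_2(K)-U_3(K)\ge2(0.73)^2-1>1/20.$$
The gap at $K$ exceeds $K/20>D$, a contradiction. □

### 3.3 Problem Formulation

We extend the scalarization of [16] to all cutoffs. Given weights $w_K\ge0$, a parameter $\lambda\in[0,1]$ and a fairness measure $F$, the objective is
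$$\sum_{K\le N}w_K\,[\lambda\, SW(K)+(1-\lambda)F(K)].\tag{4}$$

**Definition 3.7. Fractional Ranking:** A fractional ranking consists of numbers $0=x_{j,0}\le x_{j,1}\le\dots\le x_{j,N}\le1$ with $\sum_jx_{j,K}=K$ for each $K$. Its utilities are obtained by counting item $j$ with weight $x_{j,K}$ at cutoff $K$.

A fractional ranking with gap zero always exists. Let $V_K=\bigcup_uI(u,K)$, and put
$$x_{j,K}=\frac{\mathbf 1[j\in V_K]}n+\frac{K-|V_K|/n}{m}.\tag{5}$$
These weights sum to $K$. They are nondecreasing in $K$ because $|V_K|$ grows by at most $n$ per step, and they equal 1 at $K=m$. They are also constant on $V_K$. In either semantic, all members therefore have the same utility, which is at least $1/n$. The lower bounds above are due entirely to the indivisibility of items.

## 4 OPTIMIZATION FRAMEWORK

In this section we give two rounding algorithms. Both use Bohus's argument [3], extended to respect assignment constraints and additional equations. All numerical inputs are rational, and the implied constants are absolute.

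**Lemma 4.1.** *Let the coordinates of a nonnegative vector $y$ be partitioned into classes, each with sum 1, and suppose that $v$ coordinates are fractional. Let $\ell\ge1$ orders of the coordinates and $M\ge0$ linear forms be given. In polynomial time we can find $y'\ge0$ such that:*

- *the class sums, the integral coordinates and the values of the $M$ forms are unchanged;*
- *at most $8M$ coordinates are fractional;*
- *every prefix sum of every order changes by $O(\ell\log(2+v/\ell))$.*

*Proof.* Suppose that $v'>8M$ coordinates are currently fractional, and fix all others. In each order, cut the fractional coordinates into consecutive runs of length $8\ell$, leaving a shorter remainder.

Require the class sums, the sums of the full runs and the $M$ forms to stay unchanged. A class containing a fractional coordinate contains at least two. The number of equations is thus at most $v'/2+v'/8+M<3v'/4$. Move to a vertex of the polytope that these equations cut from the unit cube. It has fewer than $3v'/4$ fractional coordinates.

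A prefix consists of fixed coordinates, full runs and fewer than $8\ell$ further coordinates. Its sum changes by at most $\min\{8\ell,v'\}$. Repeating the step, the total change is at most
$$\sum_{i\ge0}\min\{8\ell,(3/4)^iv\}=O(\ell\log(2+v/\ell)).\qquad□$$

The first algorithm assigns each item a time at which it enters the ranking.

**Algorithm 1: Rounding a Fractional Ranking**

Input: a profile and a fractional ranking $x$.

1. Set $y_{j,t}=x_{j,t}-x_{j,t-1}$ for $1\le t\le N$, and $y_{j,\infty}=1-x_{j,N}$. The coordinates of each item form a class.
2. Form $n+1$ orders: one by the key $t$, and one for each member $u$ by the key $\max\{t,r_u(j)\}$.
3. Move to a vertex of the polytope of nonnegative vectors with the same class sums and, for every order and every $K\le N$, the same sum over keys at most $K$.
4. Apply Lemma 4.1 with $M=0$. Let $t_j$ be the time for which $y_{j,t_j}=1$.
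5. Sort the items by $t_j$ and output the first $N$.

**Theorem 4.2.** *For any $m\ge N$, Algorithm 1 runs in polynomial time and changes every Binary utility at every cutoff $K\le N$ by $O(n\log N/K)$.*

*Proof.* After step 3, the constraint columns of the $v$ fractional coordinates are linearly independent. They meet at most $v/2$ class equations and $(n+1)N$ other equations, so $v\le2(n+1)N$. Step 4 therefore changes prefix sums by at most some $\delta=O(n\log N)$.

Let $Y_K=\{j:t_j\le K\}$. The order by $t$ shows that $|Y_K|$ is within $\delta$ of $K$. The order of member $u$ shows that $|Y_K\cap I(u,K)|$ is within $\delta$ of $\sum_{j\in I(u,K)}x_{j,K}$. One of $X_K$ and $Y_K$ contains the other, so they differ in at most $\delta$ items. The error in $h_u(K)$ is at most $2\delta$. □

Applied to (5), this gives Binary gap $O(n\log N)$ and Least Misery at least $1/n-O(n\log N/K)$, even when all items must be ranked. It also lets us optimize for the profile at hand.

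**Corollary 4.3.** *Under Binary relevance, with Least Misery or Variance fairness, objective (4) can be maximized in polynomial time up to an additive error of $O(n\log N)\sum_Kw_K/K$.*

*Proof.* Over fractional rankings, which include all rankings, maximizing (4) is a linear or convex quadratic program. It can be solved in polynomial time [8]. Changing all utilities by at most $\varepsilon$ changes $SW$ and $F$ by $O(\varepsilon)$. Apply Theorem 4.2. □

For Borda relevance we can do better. By (1), the error in a Borda score is a sum of prefix errors. We hold this sum at zero on a sparse grid until few fractional coordinates remain. The sorting into buckets is in the spirit of Shmoys and Tardos [12].

**Algorithm 2: One Ranking for Both Semantics**

Input: a profile with $m\ge nN$.

1. Sort the items by $\min_ur_u(j)$. Cut the first $nN$ into consecutive buckets $\mathcal B_1,\dots,\mathcal B_N$ of size $n$, and give each of these items weight $y_j=1/n$.
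2. Write $e_u(k)=\sum_{j\in I(u,k)}y_j-k/n$ and $f_u(K)=\sum_{k<K}e_u(k)$, as functions of the current weights.
3. Let $\Gamma$ be the set of terms at most $N$ of the sequence $\kappa_1=1$, $\kappa_{i+1}=\kappa_i+\lceil\kappa_i/\log N\rceil$.
4. Apply Lemma 4.1 with the buckets as classes and the members' $n$ orders, preserving $f_u(\kappa)$ for all $u$ and all $\kappa\in\Gamma$.
5. Apply Lemma 4.1 again, with $M=0$. Put the chosen item of $\mathcal B_t$ at position $t$.

**Theorem 4.4.** *If $m\ge nN$, Algorithm 2 runs in polynomial time. For every member $u$ and cutoff $K\le N$, its output satisfies*
$$\Big|U_u(K)-\frac1n\Big|=\begin{cases}O(n\log N/K)&\text{under Binary relevance,}\\ O(n\log\log N/K)&\text{under Borda relevance.}\end{cases}$$

*Proof.* The set $V_k$ is an initial segment of the sorted items and has size at most $nk$. Hence $I(u,k)\subseteq\mathcal B_1\cup\dots\cup\mathcal B_k$ for $k\le N$. In particular $e_u(k)=0$ at the start, and the output satisfies $|X_K\cap I(u,k)|=k/n+e_u(k)$ for all $k\le K$. The Binary error is therefore $e_u(K)/K$, and by (1) the Borda error is $f_u(K)/\binom K2$.

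After step 4, all $|e_u(k)|$ are $O(n\log N)$, and $f_u$ vanishes on $\Gamma$. The last grid point $\kappa\le K$ satisfies $K-\kappa<K/\log N$. At this moment, then, $|f_u(K)|=O(nK)$.

The grid has $O(\log^2N)$ points, so only $O(n\log^2N)$ coordinates are still fractional. Step 5 changes each $e_u(k)$ by $O(n\log\log N)$, and hence changes $f_u(K)$ by $O(nK\log\log N)$. Both bounds follow. □

## 5 EVALUATION

Our evaluation concerns worst-case guarantees; we report no experiments.

### 5.1 Comparison Settings

We compare with two easier settings: a separate list for each cutoff, and a group of two. The first uses standard vertex rounding, and the second uses the two-permutation colouring of [14].

**Proposition 5.1.** *For either semantic and any single $K$ with $2\le K\le m$, some set of $K$ items has gap at most $4(n+1)$ and all utilities at least $1/n-2(n+1)/K$.*

*Proof.* Start from (5) at this $K$. Within $[0,1]^m$, move to a vertex while preserving the total weight and the $n$ utilities. At most $n+1$ coordinates are fractional. Round them in any way that preserves the total. Each utility changes by at most $2(n+1)/K$. □

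**Proposition 5.2.** *If $n=2$ and $m\ge2N$, some ranking has Binary gap at most 3, Borda gap at most 6, and all utilities at least $1/2-4/K$, at every cutoff $K\le N$.*

*Proof.* Put item $j$ on side 1 if $r_1(j)\le r_2(j)$, and on side 2 otherwise. Within each side, pair the first item with the second, the third with the fourth, and so on, once in each member's order. A union of two matchings is bipartite. Colour it properly with two colours, and let $X$ consist of the larger colour class of each side. Then $|X|\ge N$.

In either order, $X$ contains half of every prefix of each side, up to an error of $1/2$. Hence $|X\cap I(u,k)|$ is within 1 of $k/2$. The part of $V_K$ on side $u$ is a prefix of that side in member $u$'s order, so $|X\cap V_K|\le|V_K|/2+1\le K+1$.

Rank $X$ by $\min\{r_1(j),r_2(j)\}$ and keep the first $N$ items. Then $X_K$ misses at most one item of $X\cap V_K$. For all $k\le K$,
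$$k/2-2\le|X_K\cap I(u,k)|\le k/2+1.$$
The claims follow from Definition 3.1. □

### 5.2 Performance on Recommendation

Fix $n$, let $m\ge nN$, and require $SW(K)\ge1/(2n)$ for $N^{1/5}\le K\le N$. Table 1 gives the smallest bound on $\max_{K\le N}\mathrm{Gap}(K)$ that can be met on every profile as $N\to\infty$.

**Table 1: Optimal worst-case gap for a fixed group size.**

| Setting | Binary | Borda | Source |
|---|---|---|---|
| A separate list for each $K$ | $O(1)$ | $O(1)$ | Proposition 5.1 |
| One ranking, $n=2$ | $O(1)$ | $O(1)$ | Proposition 5.2 |
| One ranking, $n\ge3$ | $\Theta(\log N)$ | $\Theta(\log\log N)$ | Theorems 3.4, 3.5, 4.4 |

The table is unchanged if $1/(2n)$ is replaced by any smaller positive constant. Giving up a constant factor of welfare thus does not improve the order of the gap.

Letting the members choose in turn is much less balanced. If two members agree and a third has disjoint favourites, their hits are about $2K/3$, $2K/3$ and $K/3$, so the gap is linear in $K$.

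## 6 CONCLUSION

We have determined how fair one ranking can be at all cutoffs when each member's relevant set grows with the cutoff. For a fixed group, at least $nN$ items and non-vanishing welfare, the optimal worst-case gap is bounded for two members. From three members on, it is logarithmic under Binary relevance and doubly logarithmic under Borda relevance, and one polynomial-time algorithm attains both rates.

The constants in our lower bounds are small, so these bounds take effect only for very long rankings. We leave open the optimal dependence on $n$, and the Borda rate when there are fewer than $nN$ items.
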